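# Stability and the curse of dimensionality for sparse grid probability density estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For densities with second mixed derivatives, sparse grids reduce the estimation error in $d$ dimensions from order $n^{-2/(4+d)}$ to nearly $n^{-2/5}$, but they use large negative weights. We determine how large these weights must be. Among all linear estimators with Lebesgue constant at most $M$, the best exponent of the $L^1$ risk over a ball in $H^2_{\rm mix}$ is exactly $2/(4+\beta_d(M))$, where $\beta_d(M)$ is the value of an extremal problem for combination formulas. We estimate this value up to absolute constants, and find it exactly for $d=2$. Nonnegative kernels cannot improve the full grid exponent, and any fixed exponent forces $M$ to grow exponentially with $d$. For $d\ge2$, no linear estimator is both consistent for every density and of exponent $2/5$. The same number $\beta_d(M)$ governs stable recovery, linear or not, from values at fixed points.

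## Contents

1. Introduction
2. Grid spaces and combination rules
3. Estimation of probability density functions
   - 3.1 Outline of proof
   - 3.2 The upper bounds
   - 3.3 The empirical error
   - 3.4 From kernels to combination rules
   - 3.5 The effective dimension
4. Recovery from point values

References

# 1 Introduction

The histogram can be used without knowing anything about the data. It is always a density, one observation controls only $1/n$ of its mass, and with suitable bins it converges in $L^1$ to every density, as described by Devroye and Györfi [4]. Its weakness is the dimension $d$. Even its piecewise linear version has error of order $n^{-2/(4+d)}$ for twice differentiable densities.

Roberts and Bolt [15] replaced the full grid by a sparse grid. For densities with second mixed derivatives they obtained the error $n^{-2/5}$, up to logarithms, at a cost linear in $n$, and they proposed the method for up to 15 dimensions. Their estimator adds and subtracts about $(\log n)^{d-1}$ ordinary estimates, so it has none of the evident stability of the histogram. The resulting negative values are a recognised difficulty with sparse grids [6], as is the lack of monotonicity of sparse grid interpolation [1]. It is natural to hope that a better designed method would keep the rate and regain the stability.

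In this article we show that no linear method does, and we find the exact rate of exchange. Stability is measured by the Lebesgue constant $M$, the $L^1$ norm of the kernel. The best possible exponent is that of a full grid in an *effective dimension* $\beta_d(M)$, and finite combinations of ordinary grids come arbitrarily close to it. Up to absolute constants, $\beta_d(M)$ is $d/\log(eM)$ until $M$ is exponential in $d$. After that, $\beta_d(M)-1$ is of order $M^{-1/(d-1)}$.

So the curse of dimensionality moves from the rate to the weights. For instance, in 15 dimensions even the rate $n^{-1/3}$ requires $M\ge398$. If the kernel has unit integral, some observations then contribute nearly two hundred times their own mass with a negative sign.

The closest earlier results concern trigonometric polynomials on hyperbolic crosses. The corresponding de la Vallée Poussin operators are not uniformly bounded [5]. Kashin and Temlyakov [9] proved for $d=2$ that a point set which determines the uniform norm up to a constant factor has at least $D^{1+c}$ points, where $D$ is the dimension of the space. Dai et al. [3] constructed such sets of size about $D^{1+1/2+\dots+1/d}$. These results do not identify the best exponent for a given factor, which we obtain in Section 4. Our case $M=1$ is in the spirit of Korovkin's saturation theorem for positive operators [10]. Novak and Pillichshammer [13] prove a different curse, at fixed accuracy, for positive quadrature formulas.

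Our results describe rates as $n\to\infty$ with $d$ fixed. The lower bounds for density estimation apply only to linear estimators. For $d\ge3$ we do not have a closed formula for $\beta_d(M)$.

# 2 Grid spaces and combination rules

Throughout, $d\ge2$, $I^d$ is the unit cube and logarithms are natural. For vectors with nonnegative entries we write $|\mathbf k|=\sum_s k_s$. The order $\mathbf k\ge\mathbf m$ and the maximum $\mathbf k\vee\mathbf m$ are taken coordinatewise. The mixed derivative norm is
$$\|u\|_{H^2_{\rm mix}}^2=\sum_{|\alpha|_\infty\le2}\|D^\alpha u\|_{L^2}^2 .$$
Constants $C$ may depend on $d$ and on other fixed data, but not on the sample size or the mesh size. Bungartz and Griebel [2] give the background on sparse grids.

Fix $0<h<1$. The grid of *level* $t\ge0$ divides $[0,1]$ into $\lceil h^{-t}\rceil$ equal intervals. Let $\phi_{t,i}$ be its hat functions, including the two at the boundary, and put
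$$Q_tu=\sum_i\frac{(u,\phi_{t,i})_{L^2}}{(1,\phi_{t,i})_{L^2}}\,\phi_{t,i}.$$
This is the $L^2$ projection with a lumped mass matrix. It has a nonnegative kernel and preserves integrals. Moreover
$$\|u-Q_tu\|_{L^1}\le Ch^{2t}\big(\|u'\|_{L^1}+\|u''\|_{L^1}\big).\tag1$$
To see this, let $\eta\le h^t$ be the mesh size. The interpolation error is at most $\eta^2\|u''\|_{L^1}$. At an interior node the coefficient of $Q_tu$ differs from the nodal value by at most $\eta\int|u''|$, the integral being over the support of the hat. At the two boundary nodes it differs by at most $\eta\|u'\|_\infty\le\eta(\|u'\|_{L^1}+\|u''\|_{L^1})$. Each hat has integral at most $\eta$, and (1) follows.

For $\mathbf k\in[0,\infty)^d$ let $Q_{\mathbf k}=Q_{k_1}\otimes\dots\otimes Q_{k_d}$. Its grid has at most $3^dh^{-|\mathbf k|}$ nodes.

**Definition 1** A *combination rule* is a finitely supported family of real numbers $\lambda_{\mathbf k}$, $\mathbf k\in[0,\infty)^d$, such that
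$$\sum_{\mathbf k\ge\mathbf m}\lambda_{\mathbf k}=1\qquad\text{for all }\mathbf m\ge\mathbf0\text{ with }|\mathbf m|<1.\tag2$$
Its *weight* is $\|\lambda\|=\sum|\lambda_{\mathbf k}|$, and its *depth* is the largest $|\mathbf k|$ in its support. For $M\ge1$, the *effective dimension* $\beta_d(M)$ is the infimum of the depths of the rules of weight at most $M$.

Condition (2) is the usual requirement that each hierarchical component be counted once; compare Harding et al. [8]. It forces the weight and the depth to be at least one. The single grid $\mathbf k=\mathbf1$ is a rule of weight one and depth $d$. We write $Q_\lambda=\sum\lambda_{\mathbf k}Q_{\mathbf k}$.

**Lemma 2** If the coordinates of the support of a rule $\lambda$ take $r$ distinct positive values, then
$$\|u-Q_\lambda u\|_{L^1}\le C(r+2)^d\|\lambda\|\,h^2\|u\|_{H^2_{\rm mix}},$$
where $C$ depends only on $d$.

*Proof.* Let the values be $t_1<\dots<t_r$, and let $t_{-1}=t_0=0$. Put $B_0=Q_0$, $B_i=Q_{t_i}-Q_{t_{i-1}}$ for $1\le i\le r$, and $B_{r+1}=\mathrm{Id}-Q_{t_r}$. By (1), $B_i$ maps $W^{2,1}$ to $L^1$ with norm at most $Ch^{2t_{i-1}}$. Working one variable at a time, the tensor products satisfy
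$$\|B_{\mathbf i}u\|_{L^1}\le Ch^{2\tau(\mathbf i)}\|u\|_{H^2_{\rm mix}},\qquad \tau(\mathbf i)=\sum_st_{i_s-1}.$$
Telescoping gives $\mathrm{Id}-Q_\lambda=\sum_{\mathbf i}(1-c_{\mathbf i})B_{\mathbf i}$. Here $c_{\mathbf i}$ is the sum of $\lambda_{\mathbf k}$ over those $\mathbf k$ with $k_s>t_{i_s-1}$ whenever $i_s\ge1$.

Suppose $\tau(\mathbf i)<1$. Take $m_s$ slightly larger than $t_{i_s-1}$ if $i_s\ge1$, and $m_s=0$ otherwise. Then (2) gives $c_{\mathbf i}=1$. Each of the other terms has $h^{2\tau(\mathbf i)}\le h^2$ and $|1-c_{\mathbf i}|\le2\|\lambda\|$. ∎

We obtain rules from the integer lattice. Suppose that finitely many coefficients $a_{\mathbf l}$, $\mathbf l\in\mathbb N_0^d$, satisfy
$$\sum_{\mathbf l\ge\mathbf i}a_{\mathbf l}=1\qquad\text{for all }\mathbf i\in\mathbb N_0^d\text{ with }|\mathbf i|\le J.\tag3$$
Place $a_{\mathbf l}$ at $\mathbf k=(\mathbf l+\mathbf1)/(J+1)$. Then $\mathbf k\ge\mathbf m$ exactly when $\mathbf l\ge\mathbf i$, where $i_s=\max(0,\lceil(J+1)m_s\rceil-1)$. If $|\mathbf m|<1$ then $|\mathbf i|\le J$. So the result is a rule.

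**The classical rule.** The combination formula of Smolyak [17] and Griebel et al. [7] has $a_{\mathbf l}=(-1)^q\binom{d-1}q$ on the layer $|\mathbf l|=J-q$. The sum in (3) is the coefficient of $z^{J-|\mathbf i|}$ in $(1-z)^{d-1}(1-z)^{-d}$, which is one. This rule has
$$\text{depth }1+\frac{d-1}{J+1},\qquad \|\lambda\|\le2^{d-1}\binom{J+d-1}{d-1}\le\Big(2e\Big(1+\frac J{d-1}\Big)\Big)^{d-1}.\tag4$$
For $d=2$ its weight is exactly $2J+1$.

**The spaced rule.** For small $J$ it is better to use layers that are far apart. Let $1\le J\le d-1$ and $g=\lceil d/J\rceil$. For $q=0,\dots,J$, spread the mass
$$b_q=(-1)^{J-q}\binom Jq\binom{qg+d-1}{J}g^{-J}$$
uniformly over the layer $|\mathbf l|=qg$.

We check (3), writing $(x)_t=x(x-1)\cdots(x-t+1)$. If $|\mathbf i|=t\le J$, the proportion of the layer $|\mathbf l|=x$ on which $\mathbf l\ge\mathbf i$ is $(x)_t/(x+d-1)_t$. Multiplied by $(x+d-1)_J$, this becomes $(x)_t(x+d-1-t)_{J-t}$, a monic polynomial of degree $J$. The sum in (3) is the $J$th difference of this polynomial with step $g$, divided by $J!\,g^J$. Hence it equals one.

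Since $d\le Jg\le2d$ and $J!\ge(J/e)^J$, this rule has
$$\text{depth at most }\frac{3d}{J+1},\qquad\|\lambda\|\le\frac{2^J(Jg+d)^J}{J!\,g^J}\le(4e)^J.\tag5$$
For $J=0$ the single grid has depth at most $3d$ and weight one, so it satisfies the same bounds.

# 3 Estimation of probability density functions

Let $X_1,\dots,X_n$ be independent, with density $p$ on $I^d$. A *linear estimator* has the form
$$p_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),$$
where the kernel is real and measurable and has finite *Lebesgue constant*
$$L(K_n)=\operatorname*{ess\,sup}_y\int|K_n(x,y)|\,dx .$$
This is the norm on $L^1$ of the operator $p\mapsto K_np=\mathbb Ep_n$. Histograms, kernel estimators and projection estimators are linear when their parameters do not depend on the data.

Fix $R>1$, and let $\mathcal P_R$ be the set of densities with $\|p\|_{H^2_{\rm mix}}\le R$. The *risk* is
$$\varepsilon_n=\sup_{p\in\mathcal P_R}\mathbb E\|p_n-p\|_{L^1}.$$
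An estimator is *universally consistent* if $\mathbb E\|p_n-p\|_{L^1}\to0$ for every density $p$.

**Problem 1** Find the fastest decay of $\varepsilon_n$ among linear estimators with $L(K_n)\le M$.

**Theorem 3 (Optimal rate)** Let $M\ge1$ and $\gamma_*=2/(4+\beta_d(M))$.

(a) If a linear estimator has $\limsup L(K_n)\le M$, then $n^\gamma\varepsilon_n\to\infty$ for every $\gamma>\gamma_*$.

(b) For every $\gamma<\gamma_*$, some combination rule gives a universally consistent linear estimator with $L(K_n)\le M$ and $\varepsilon_n=O(n^{-\gamma})$. It is computed in $O(n)$ operations.

**Theorem 4 (Effective dimension)** For every $d\ge2$,
$$\frac d{2\log(eM)}\le\beta_d(M)\le\frac{11\,d}{\log(eM)}\qquad\text{if }1\le M\le(4e)^{d-1},$$
$$\tfrac14M^{-1/(d-1)}\le\beta_d(M)-1\le4e\,M^{-1/(d-1)}\qquad\text{if }M\ge(4e)^{d-1}.$$
Both lower bounds hold for all $M\ge1$. In addition, $\beta_d(M)=d$ for $M<(d+1)/(d-1)$, and
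$$\beta_2(M)=1+\frac1{\lfloor(M+1)/2\rfloor}.$$

Hence the exponent moves from the full grid value $2/(4+d)$ towards the sparse grid value $2/5$ as $M$ grows, and never reaches it.

**Corollary 5** The following hold for linear estimators.

(a) If $K_n\ge0$, then $n^\gamma\varepsilon_n\to\infty$ for every $\gamma>2/(4+d)$.

(b) If $\gamma>0$ and $\varepsilon_n=O(n^{-\gamma})$, then $\limsup L(K_n)\ge e^{\gamma d/4-1}$.

(c) If the estimator is universally consistent, then $n^\gamma\varepsilon_n\to\infty$ for some $\gamma<2/5$. Conversely, every $\gamma<2/5$ is attained by a universally consistent estimator.

At the sparse grid rate itself we find the order of the necessary growth.

**Theorem 6 (Cost of the sparse grid rate)** If a linear estimator has $\varepsilon_n=O(n^{-2/5}(\log n)^a)$ for some $a$, then for some $c>0$ and all large $n$,
$$L(K_n)\ge c\Big(\frac{\log n}{\log\log n}\Big)^{d-1}.$$
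For some $a=a(d)$, this order is attained.

**Remark 7** The lower bounds also hold for the $L^2$ risk, which is larger. They remain true for the densities in $\mathcal P_R$ that vanish on the boundary, provided $R$ exceeds the norm of one smooth density of this kind. That is the setting suited to the homogeneous spaces of Roberts and Bolt. So any linear estimator obeying their error bound is inconsistent in $L^1$ for some density. Linearity matters here: taking the positive part and renormalising at most doubles the $L^1$ error, and gives a nonnegative estimate.

## 3.1 Outline of proof

The upper bounds follow from Lemma 2 and a variance estimate. For the lower bounds we show that every stable linear estimator contains a combination rule.

We first average the kernel over translations, a device familiar from the theory of minimal projections. This gives one function $\nu$ on the torus. Small bias forces the Fourier coefficients of $\nu$ to be near one on a hyperbolic cross. Small empirical error prevents $\nu$ from concentrating on small sets.

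We then record the logarithm of each coordinate, which turns $\nu$ into a signed measure on level vectors. In the limit the first property becomes condition (2), and the second becomes a bound on the depth. It remains to estimate the weight of a rule of given depth.

## 3.2 The upper bounds

Let $\lambda$ be a rule of depth $\beta$, let $\mu_n$ be the empirical measure, and put $p_n=Q_\lambda\mu_n$. Then $L(K_n)\le\|\lambda\|$.

The hat functions $\phi$ of a tensor grid are nonnegative and sum to one. So, for any density $p$,
$$\mathbb E\|Q_{\mathbf k}(\mu_n-p)\|_{L^1}\le\sum_\phi\mathbb E\Big|\int\phi\,d\mu_n-\int\phi\,p\Big|\le\sum_\phi\Big(\frac1n\int\phi\,p\Big)^{1/2}\le\Big(\frac{3^dh^{-|\mathbf k|}}n\Big)^{1/2}.$$
With Lemma 2 this gives
$$\varepsilon_n\le C\|\lambda\|\big((r+2)^dh^2+h^{-\beta/2}n^{-1/2}\big),\tag6$$
where $C$ depends only on $d$ and $R$.

For Theorem 3(b), fix a rule of weight at most $M$ with $2/(4+\beta)\ge\gamma$, and take $h=n^{-1/(4+\beta)}$. Then $\varepsilon_n=O(n^{-2/(4+\beta)})$. Each observation updates $2^d$ coefficients on each of finitely many grids, and each grid has $O(n)$ nodes. For an arbitrary density $p$ and smooth $u$,
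$$\|p-Q_\lambda p\|_{L^1}\le(1+M)\|p-u\|_{L^1}+\|u-Q_\lambda u\|_{L^1}.$$
So the bias tends to zero, and the estimator is universally consistent.

For the last statement of Theorem 6, use the classical rule with $J=\lfloor\log n/\log\log n\rfloor$ and $h=n^{-1/5}$. Its weight is $O(J^{d-1})$ and $r\le J+1$. Also $h^{-\beta/2}n^{-1/2}\le n^{-2/5}(\log n)^{(d-1)/10}$, so (6) gives the result.

## 3.3 The empirical error

Identify the torus $\mathbb T^d$ with $[-\frac12,\frac12)^d$, and take sums and differences of points modulo one. For $\xi\in\mathbb Z^d$ put
$$e_\xi(x)=e^{2\pi i\xi\cdot x},\qquad\hat\nu(\xi)=\int e_\xi\,\nu,\qquad\rho(\xi)=\prod_s\max(1,|\xi_s|).$$
Fix a density $p_0$, smooth on the closed cube, with $\|p_0\|_{H^2_{\rm mix}}<R$. The uniform density will do. For Remark 7 take $p_0$ vanishing on the boundary; all the densities used below then vanish there too. Given a kernel $K=K_n$, define
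$$\nu(u)=\int K(y+u,y)\,p_0(y)\,dy .$$

**Lemma 8** We have $\|\nu\|_{L^1}\le\iint|K(x,y)|p_0(y)\,dy\,dx\le L(K)$. For every $\xi\in\mathbb Z^d$ and every measurable $E\subset\mathbb T^d$,
$$|\hat\nu(\xi)-1|\le C\varepsilon_n\,\rho(\xi)^2,\tag7$$
$$\int_E|\nu|\le C\varepsilon_n\sqrt{1+n|E|}+C|E|.\tag8$$

*Proof.* The first statement is immediate. By Jensen's inequality, $\|Kp-p\|_{L^1}\le\varepsilon_n$ for all $p\in\mathcal P_R$.

Let $g$ be the real or imaginary part of $e_{-\xi}$. Leibniz's rule gives $\|p_0g\|_{H^2_{\rm mix}}\le C\rho(\xi)^2$. Hence, for a small constant $c>0$ independent of $\xi$,
$$p=p_0\Big(1+c\,\rho(\xi)^{-2}\Big(g-\int gp_0\Big)\Big)\in\mathcal P_R .$$
Comparing $p$ with $p_0$ gives $\|K(p_0g)-p_0g\|_{L^1}\le C\varepsilon_n\rho(\xi)^2$. Now (7) follows, because $\hat\nu(\xi)=\int e_\xi\,K(p_0e_{-\xi})$ and $\int p_0=1$.

For (8), draw the data from $p_0$ and fix $x$. For almost every $x$, the variables $Y_i=K(x,X_i)-Kp_0(x)$ are independent, integrable and centred. The Marcinkiewicz–Zygmund inequality states that
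$$\mathbb E\Big(\sum Y_i^2\Big)^{1/2}\le C\,\mathbb E\Big|\sum Y_i\Big|$$
with an absolute constant.

Let $A=\{y:x-y\in E\}$, which has probability $b\le C|E|$. Let $Z$ be the number of observations in $A$. By the Cauchy–Schwarz inequality,
$$\Big(\sum Y_i^2\Big)^{1/2}\ge Z^{-1/2}\sum_{X_i\in A}|Y_i|,$$
the right side being zero when $Z=0$. Given $X_i\in A$, the variable $Z-1$ is independent of $X_i$ and has mean at most $nb$. By Jensen's inequality, the right side therefore has expectation at least
$$n(1+nb)^{-1/2}\,\mathbb E\big[|Y_1|\,1_A(X_1)\big].$$
Since $\sum Y_i=n(p_n(x)-\mathbb Ep_n(x))$, we conclude that
$$\int_A|K(x,y)|p_0(y)\,dy\le C\sqrt{1+nb}\;\mathbb E|p_n(x)-\mathbb Ep_n(x)|+b\,|Kp_0(x)| .$$
Integrate over $x$, using $\mathbb E\|p_n-\mathbb Ep_n\|_{L^1}\le2\varepsilon_n$ and $\|Kp_0\|_{L^1}\le1+\varepsilon_n$. The integral of the left side is at least $\int_E|\nu|$. ∎

We apply (8) to the sets
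$$E(\delta)=\Big\{u:\prod_s2|u_s|<\delta\Big\},\qquad|E(\delta)|\le C\delta\log^{d-1}(e/\delta)\quad(0<\delta<1).$$

## 3.4 From kernels to combination rules

Let $\nu\in L^1(\mathbb T^d)$ be real and let $0<h<1$. Let $\sigma$ be the image of the signed measure $\nu(u)\,du\,dv$ on $\mathbb T^d\times I^d$ under the map
$$k_s=\frac{\max\{0,\log(v_s/(2|u_s|))\}}{\log(1/h)},\qquad s=1,\dots,d.$$
Since $v_s\le1$, the inequality $|\mathbf k|>\beta$ implies $u\in E(h^\beta)$. Thus, for $\beta>0$,
$$\|\sigma\|\le\|\nu\|_{L^1},\qquad|\sigma|\{|\mathbf k|>\beta\}\le\int_{E(h^\beta)}|\nu|.\tag9$$

**Lemma 9** Suppose $|\hat\nu(\xi)-1|\le Ah^2\rho(\xi)^2$ for all $\xi$. Then for all $\mathbf m\ge\mathbf0$ and $\Lambda\ge1$,
$$|\sigma\{\mathbf k\ge\mathbf m\}-1|\le A(2\Lambda)^{2d}h^{2(1-|\mathbf m|)}+\frac{d\,(\|\nu\|_{L^1}+1)}\Lambda .$$

*Proof.* Integrating out $v$ gives $\sigma\{\mathbf k\ge\mathbf m\}=\int\psi\,\nu$, where $\psi(u)=\prod_s\psi_s(u_s)$. If $m_s=0$ then $\psi_s=1$. Otherwise $\psi_s(u)=(1-|u|/w)_+$ is the hat function with $w=h^{m_s}/2$.

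This hat has Fourier coefficients $\sin^2(\pi w\xi)/(\pi^2w\xi^2)$, with value $w$ at $\xi=0$. They are nonnegative and sum to one, and those with $|\xi|>\Lambda/w$ sum to at most $1/\Lambda$. So $\hat\psi$ is a probability distribution on $\mathbb Z^d$, and
$$\sigma\{\mathbf k\ge\mathbf m\}-1=\sum_\xi\hat\psi(\xi)\,(\hat\nu(\xi)-1).$$
Outside a set of probability at most $d/\Lambda$ we have $\rho(\xi)\le(2\Lambda)^dh^{-|\mathbf m|}$, and there we use the hypothesis. On the exceptional set we use $|\hat\nu|\le\|\nu\|_{L^1}$. ∎

**Proposition 10** Let $\beta>0$. Suppose that, along a sequence $h\to0$, real functions $\nu_h$ satisfy
$$\limsup\|\nu_h\|_{L^1}\le M,\qquad|\hat\nu_h(\xi)-1|\le Ch^2\rho(\xi)^2\ \text{ for all }\xi,\qquad\int_{E(h^\beta)}|\nu_h|\to0 .$$
Then $\beta_d(M)\le\beta$.

*Proof.* Let $\sigma_h$ be the corresponding measures. In Lemma 9, let $h\to0$ and then $\Lambda\to\infty$. This gives $\sigma_h\{\mathbf k\ge\mathbf m\}\to1$ for each $\mathbf m\ge\mathbf0$ with $|\mathbf m|<1$. By (9) we may discard the part of $\sigma_h$ on $\{|\mathbf k|>\beta\}$ without changing these limits.

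Fix an integer $J\ge1$, and move the mass at $\mathbf k$ to the point $\mathbf k^+$ with $k_s^+=(\lfloor Jk_s\rfloor+1)/J$. The resulting measures live on a fixed finite set, on which $|\mathbf k^+|\le\beta+d/J$. A subsequence converges to some $\lambda$ with $\|\lambda\|\le M$.

The condition $\mathbf k^+\ge\mathbf m$ is equivalent to $\mathbf k\ge\mathbf m'$, where
$$m_s'=\max(0,\lceil Jm_s\rceil-1)/J\le m_s .$$
Hence $\lambda$ satisfies (2). It is a rule of depth at most $\beta+d/J$, and $J$ is arbitrary. ∎

*Proof of Theorem 3(a).* Suppose that $n^\gamma\varepsilon_n$ is bounded along a subsequence, for some $\gamma>\gamma_*$. Choose $0<\beta<\beta'<\beta_d(M)$ with $2/(4+\beta)\le\gamma$, and put $h=n^{-1/(4+\beta)}$. Along the subsequence, $\varepsilon_n\le Ch^2$ and $nh^4=h^{-\beta}$. By (8),
$$\int_{E(h^{\beta'})}|\nu|\le C\big(h^4+h^{\beta'-\beta}\log^{d-1}(e/h)\big)^{1/2}+C|E(h^{\beta'})|\to0 .$$
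With (7), Proposition 10 gives $\beta_d(M)\le\beta'$, a contradiction. ∎

*Proof of the lower bound in Theorem 6.* Put $\theta=\log n$, $h=n^{-1/5}$ and $\delta=B\log\theta/\theta$, so that $h^\delta=\theta^{-B/5}$. The constant $B$ is taken large in terms of $a$ and $d$. We need only consider those $n$ with $L(K_n)\le\theta^{d-1}$.

By (7), Lemma 9 applies with $A=C\theta^a$. Take $\Lambda=\theta^d$. Uniformly over $|\mathbf m|=1-\delta$,
$$|\sigma\{\mathbf k\ge\mathbf m\}-1|\le C\theta^{a+2d^2-2B/5}+C/\theta\to0 .$$
By (8), (9) and $nh^5=1$,
$$|\sigma|\{|\mathbf k|>1+\delta\}\le C\theta^a\big(h^4+\theta^{d-1-B/5}\big)^{1/2}+o(1)\to0 .$$
So, for large $n$, each set $S_{\mathbf m}=\{\mathbf k\ge\mathbf m,\ |\mathbf k|\le1+\delta\}$ has $\sigma(S_{\mathbf m})\ge1/2$.

Let $J=\lfloor1/(4\delta)\rfloor$, and consider the points $\mathbf m=(1-\delta)\mathbf i/J$ with $\mathbf i\in\mathbb N_0^d$ and $|\mathbf i|=J$. Any two of them satisfy $|\mathbf m\vee\mathbf m'|\ge(1-\delta)(1+1/J)>1+\delta$, so their sets $S_{\mathbf m}$ are disjoint. Therefore
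$$L(K_n)\ge\|\sigma\|\ge\frac12\binom{J+d-1}{d-1}\ge c\Big(\frac{\theta}{\log\theta}\Big)^{d-1}.\qquad∎$$

## 3.5 The effective dimension

We now prove Theorem 4.

**Upper bounds.** If $M\le(4e)^{d-1}$, use (5) with $J=\lfloor\log M/\log(4e)\rfloor$. Then $\log(eM)\le(J+1)(1+\log(4e))$, so the depth is at most $11d/\log(eM)$.

If $\mu=M^{1/(d-1)}\ge4e$, use (4) with $J=\lfloor(d-1)(\mu/(2e)-1)\rfloor$. The weight is at most $M$. Since $J+1\ge(d-1)\mu/(4e)$, the depth is at most $1+4e/\mu$.

For $d=2$ and $q=\lfloor(M+1)/2\rfloor$, the classical rule with $J=q-1$ has weight $2q-1\le M$ and depth $1+1/q$.

**A lower bound by polynomials.** We use Chebyshev polynomials $T_j$, as in the approximate inclusion–exclusion of Linial and Nisan [11]. Let $\lambda$ be a rule of depth $\beta$. Take an integer $j\ge1$ and $0<\tau<1/j$, and let
$$z(\mathbf k)=\#\{s:k_s\ge\tau\}.$$
On the support of $\lambda$ we have $0\le z\le\beta/\tau$.

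Let $P$ be a polynomial of degree at most $j$. Then $P(z(\mathbf k))$ is a linear combination of products of at most $j$ of the indicators $1\{k_s\ge\tau\}$. By (2), each such product has $\lambda$-sum one, which is also its value when all the indicators equal one. Hence
$$\sum_{\mathbf k}\lambda_{\mathbf k}P(z(\mathbf k))=P(d).$$
Choose $P(z)=T_j(2\tau z/\beta-1)$, which is bounded by one on the support, and let $\tau\to1/j$. We obtain
$$\|\lambda\|\ge T_j\Big(\frac{2d}{\beta j}-1\Big).\tag{10}$$
Take $j=\lfloor d/(2\beta)\rfloor$. Since $T_j(x)\ge3^j$ for $x\ge3$, we get $\|\lambda\|\ge3^{d/(2\beta)-1}$. This is trivially true when $j=0$. It follows that $\beta\ge d/(2\log(e\|\lambda\|))$. The choice $d=15$, $\beta\le2$, $j=4$ in (10) gives $\|\lambda\|\ge T_4(2.75)>398$, the figure quoted in Section 1.

If $\beta<d$, take $j=1$ and $\tau$ near one. Then $z\le d-1$ on the support, and $P(z)=2z/(d-1)-1$ gives $\|\lambda\|\ge(d+1)/(d-1)$. So $\beta_d(M)=d$ below this weight.

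**A lower bound by packing.** Let $S$ be a finite subset of the simplex $\Delta=\{\mathbf m\ge\mathbf0:|\mathbf m|=1\}$, with $|\mathbf m\vee\mathbf m'|>\beta$ for distinct members. For $\tau<1$ near one, the sets $\{\mathbf k\ge\tau\mathbf m\}$, $\mathbf m\in S$, are disjoint on the support of $\lambda$. So the function $2\sum_{\mathbf m\in S}1\{\mathbf k\ge\tau\mathbf m\}-1$ has modulus one there, and (2) gives
$$\|\lambda\|\ge2\,\#S-1.\tag{11}$$

Let $\delta>\beta-1$, and take $S\subset\Delta$ maximal subject to $|\mathbf m\vee\mathbf m'|>1+\delta$ for distinct members. It is finite by compactness. Every $\mathbf x\in\Delta$ has $|\mathbf x\vee\mathbf m|\le1+\delta$ for some $\mathbf m\in S$. The positive and negative parts of $\mathbf x-\mathbf m$ then have equal sums, at most $\delta$, so $\mathbf x\in\mathbf m+\delta(\Delta-\Delta)$.

The difference body of a $(d-1)$-dimensional simplex has $\binom{2d-2}{d-1}\le4^{d-1}$ times its volume [16]. Hence $\#S\ge(4\delta)^{-(d-1)}$, and (11) yields
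$$\beta-1\ge\tfrac14\|\lambda\|^{-1/(d-1)}.$$

Finally let $d=2$ and $\beta<1+1/q$. The $q+1$ points $(i/q,1-i/q)$ form an admissible set $S$, so $\|\lambda\|\ge2q+1>M$. This completes the proof of Theorem 4. ∎

*Proof of Corollary 5.* For (a), suppose that $n^\gamma\varepsilon_n$ is bounded along a subsequence. When $K_n\ge0$, Lemma 8 gives $\|\nu\|_{L^1}\le\|K_np_0\|_{L^1}\le1+\varepsilon_n$. So the proof of Theorem 3(a) applies with $M=1$, and $\beta_d(1)=d$.

For (b), take any finite $M\ge1$ with $\limsup L(K_n)\le M$. Theorems 3 and 4 give $d/(2\log(eM))\le\beta_d(M)\le2/\gamma$, that is, $M\ge e^{\gamma d/4-1}$. Also $\limsup L(K_n)\ge1$, since $\|K_np_0\|_{L^1}\to1$.

For (c), universal consistency makes $\|K_np\|_{L^1}$ bounded for every density, and so for every integrable function. By the Banach–Steinhaus theorem, $L(K_n)\le M$ for some $M$, and $\beta_d(M)>1$. The converse holds because $\beta_d(M)\to1$ as $M\to\infty$. ∎

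# 4 Recovery from point values

The same effective dimension governs interpolation, and here nonlinearity does not help. Let $W$ be the space of real functions on $I^d$ with continuous derivatives $D^\alpha f$ for $|\alpha|_\infty\le2$, normed by the largest of their uniform norms.

A *scheme* consists of fixed points $x_1,\dots,x_N$ and a map $\Psi$, not necessarily linear, from $\mathbb R^N$ to bounded functions. It is *$M$-stable* if
$$\|\Psi(a)-\Psi(b)\|_\infty\le M\|a-b\|_\infty\qquad\text{for all }a,b\in\mathbb R^N.$$
Let $e_N(M)$ be the infimum, over $M$-stable schemes with at most $N$ points, of the worst uniform error on the unit ball of $W$.

**Theorem 11** For every $M\ge1$, $\;e_N(M)=N^{-2/\beta_d(M)+o(1)}$ as $N\to\infty$.

A scheme that preserves order and commutes with adding constants is $1$-stable. So no such monotone scheme improves the full grid exponent $2/d$.

*Proof.* For the upper bound, replace $Q_t$ by piecewise linear interpolation. It has norm one and uniform error at most $h^{2t}\|u''\|_\infty$. The proof of Lemma 2 shows that a rule of depth $\beta$ gives a $\|\lambda\|$-stable scheme with $O(h^{-\beta})$ points and error $O(h^2)$.

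For the lower bound, we first pass to a linear scheme by the standard duality argument for recovery from inexact data [12]. Suppose that an $M$-stable scheme has error at most $\varepsilon$, where $\varepsilon>0$. Comparing $f$ with $-f$ and using homogeneity gives
$$|f(x)|\le\varepsilon\|f\|_W+M\max_i|f(x_i)|\qquad\text{for all }f\in W,\ x\in I^d.$$
By the Hahn–Banach theorem there are numbers $c_i(x)$ with $\sum_i|c_i(x)|\le M$ and
$$\Big|f(x)-\sum_ic_i(x)f(x_i)\Big|\le\varepsilon\|f\|_W .$$
The unit ball of $W$ is equicontinuous. So, after doubling $\varepsilon$, we may take the $c_i$ constant on small cubes.

Put $\nu(u)=\sum_ic_i(x_i+u)$. Then $\|\nu\|_{L^1}\le M$ and $\|\nu\|_\infty\le NM$. Also
$$\hat\nu(\xi)=\int e_\xi(x)\sum_ic_i(x)e_{-\xi}(x_i)\,dx=1+O(\varepsilon\rho(\xi)^2).$$
Suppose that $e_N(M)<N^{-2/\beta}$ for infinitely many $N$. Take $h=N^{-1/\beta}$ and $\varepsilon=h^2$. For $\beta'>\beta$,
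$$\int_{E(h^{\beta'})}|\nu|\le NM\,|E(h^{\beta'})|\to0 .$$
Proposition 10 gives $\beta_d(M)\le\beta'$, and hence $\beta_d(M)\le\beta$. ∎

This also gives the exponent in the problem of Kashin and Temlyakov. Let $\mathcal T_T$ be the space of real trigonometric polynomials with frequencies $\rho(\xi)\le T$. Its dimension is $T^{1+o(1)}$. A finite set is *$M$-norming* if $\|f\|_\infty\le M\max_i|f(x_i)|$ for all $f\in\mathcal T_T$.

**Corollary 12** Fix $M\ge1$ and let $T\to\infty$. Every $M$-norming set has at least $T^{\beta_d(M)-o(1)}$ points. For each fixed $M'>M$, there are $M'$-norming sets with at most $T^{\beta_d(M)+o(1)}$ points.

*Proof.* For an $M$-norming set of $N$ points, the Hahn–Banach theorem gives coefficients with $\sum_i|c_i(x)|\le M$ that reproduce $\mathcal T_T$. Make them constant on sufficiently small cubes, and form $\nu$ as above. Then $|\hat\nu(\xi)-1|\le T^{-2}$ when $\rho(\xi)\le T$, and $|\hat\nu(\xi)-1|\le M+1$ otherwise. If $N\le T^\beta$ for infinitely many $T$, Proposition 10 with $h=1/T$ gives $\beta_d(M)\le\beta$, as before.

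Conversely, dyadic de la Vallée Poussin differences split $f\in\mathcal T_T$ into $O(\log^dT)$ polynomials. Each has uniform norm $O(\|f\|_\infty)$, and the product of its coordinate degrees, each counted as at least one, is $O(T)$. Bernstein's inequality in each variable gives
$$\|f\|_W\le CT^2\log^dT\,\|f\|_\infty .$$
Interpolate with a rule of weight at most $M$ and depth $\beta$, taking $h=T^{-1-\eta}$ with $\eta>0$. The error is $o(1)\|f\|_\infty$. So the $O(T^{(1+\eta)\beta})$ grid points are $M'$-norming for large $T$. Now let $\eta\to0$ and $\beta\to\beta_d(M)$. ∎
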